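# Low-Rank Subquadratic Penalties Give Polylogarithmic Regret in Almost Every Stable Partially Observable Linear System with No More Inputs than States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive control of an unknown stable linear system with Gaussian noise, $n$ latent states, $p$ inputs and $m$ outputs. Polylogarithmic regret is known under a persistence of excitation assumption, but the optimal linear quadratic Gaussian (LQG) controller is never persistently exciting. We show that a small change of the cost supplies the missing excitation. Add to the regulator cost finitely many smooth, non-affine penalties whose Hessians vanish at infinity, keeping the total strongly convex. Suppose that one penalty involves fewer than $n$ linear combinations of the inputs and outputs, and that $p\le n$. Then, for almost every system, the optimal policy excites all inputs, and expected regret $O(\log^3T)$ is achievable against the best causal policy, linear or not. For penalties of small weight $\varepsilon$, the local minimax regret is $\min\{\sqrt T,\varepsilon^{-2}\}$ up to logarithmic factors. For every stable system, polylogarithmic regret also holds on an open dense set of smooth strongly convex losses. Our algorithm is not computationally efficient.

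## 1 Introduction

An agent that controls an unknown system learns from the data that its own controller produces. If the optimal controller produces informative data, learning is nearly free and regret can be logarithmic in the horizon $T$. Otherwise the agent has to pay for exploration, typically at a price of order $\sqrt T$ [Simchowitz and Foster, 2020].

Lale et al. [2020] obtained polylogarithmic regret for unknown partially observable linear systems with Gaussian noise and smooth strongly convex losses. They compete with linear controllers. They also assume a known convex set of persistently exciting controllers that contains an approximation of the best one. Ziemann and Sandberg [2022] and Lee et al. [2024] raised the question of when such a condition actually holds. For the LQG optimum a dimension count shows that it never does. This leaves open whether polylogarithmic regret against the true optimum is possible for natural costs when all system matrices are unknown.

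In this paper we show that it is, and that the purely quadratic cost is the degenerate case. For example, consider
$$\ell(y,u)=y^\top Qy+u^\top Ru+\varepsilon\log\cosh y^{(1)},$$
where $y^{(1)}$ is the first output. Let $n\ge2$ and $p\le n$. For almost every stable system and every $\varepsilon>0$, this single scalar term makes the optimal policy exciting in all $p$ input directions. Our results are as follows.

1. **Excitation.** For $p\le n$ and almost every stable system, the optimal policy is exciting for every strongly convex penalized regulator cost with a penalty of rank less than $n$ (Definition 3.1 and Theorem 3.1). The penalties need not be small, convex or analytic. For every stable system, excitation also holds on an open dense set of losses (Theorem 3.2).
2. **Regret.** For any smooth strongly convex losses fixed in advance and revealed online, one algorithm has expected regret $O(\min\{\sqrt{T\log^3T},\ \gamma^{-1}\log^3T\})$ against all stationary policies (Theorem 4.1). Here $\gamma$ is the excitation of the optimal policy, which the algorithm does not know. Together with the first item, this gives our main result, Theorem 4.2.
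3. **Sharpness.** For the systems of Theorem 3.1 and penalties of small weight $\varepsilon$, the local minimax regret is $\min\{\sqrt T,\varepsilon^{-2}\}$ up to logarithmic factors (Theorem 4.3).

The main difficulty is the first item. With several inputs, it is not enough for the optimal policy to be nonlinear. Every filtered combination of its inputs must be nonlinear, and the policy has no closed form. We resolve this by sending the initial state to infinity in directions along which exactly one penalty, at exactly one future time, stays active.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $L^2$ norm of a random vector. Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $y_t\in\mathbb R^m$. The noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $z_t\sim\mathcal N(0,\sigma_z^2I)$ are independent, with $\sigma_w,\sigma_z>0$. The matrix $A$ is stable, meaning that its spectral radius is less than one.

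Let $\Sigma$ be the steady-state prediction error covariance of the Kalman filter. Put $S=(C\Sigma C^\top+\sigma_z^2I)^{1/2}$, $L=\Sigma C^\top S^{-2}$ and $F=AL$. As in Lale et al. [2020], $x_1\sim\mathcal N(0,\Sigma)$. Under any causal policy,
$$s_{t+1}=As_t+Bu_t+Fe_t,\qquad y_t=Cs_t+e_t,\qquad e_t=S\xi_t,\qquad s_1=0, \tag{2}$$
where the $\xi_t$ are independent standard Gaussians. The Markov parameters are $G_j=CA^{j-1}B$ and $N_j=CA^{j-1}FS$ for $j\ge1$, with $N_0=S$.

**Assumption 2.1.** The agent knows $n$, $T\ge3$, and constants $\kappa$ and $\rho<1$ such that $\theta=(A,B,C,F,S)$ lies in the set $\Theta$ defined by $S\succ0$ and
$$\|B\|,\|C\|,\|F\|,\|S\|,\|S^{-1}\|\le\kappa,\qquad \|A^j\|,\|(A-FC)^j\|\le\kappa\rho^j\quad(j\ge0).$$

Every stable system satisfies these bounds for some $\kappa,\rho$. In round $t$ the agent observes $y_t$, chooses $u_t$, and pays $\ell_t(v_t)$, where $v_t=(y_t,u_t)$. It then sees the function $\ell_t$.

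**Assumption 2.2.** The losses are fixed before the interaction. They are $C^2$ and satisfy $\alpha I\preceq\nabla^2\ell_t\preceq\beta I$ and $|\nabla\ell_t(0)|\le\beta$, for known $\alpha,\beta>0$.

Additive constants do not affect regret, so we take $\ell_t(0)=0$. Unless stated otherwise, the constants in $\lesssim$ and $O(\cdot)$ depend only on $n,m,p,\kappa,\rho,\alpha,\beta$.

Extend $(\xi_t)$ to all integer times. Let $\mathcal F_t=\sigma(\xi_s:s\le t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For a function $X$ of this sequence, $X_t$ denotes its shift by $t$ steps.

**Definition 2.1.** A *stationary policy* is an element $U$ of $\mathcal H=L^2(\mathcal F_0;\mathbb R^p)$. Its output-input pair and its cost are
$$V(U)=\Big(\sum_{j\ge1}G_jU_{-j}+\sum_{j\ge0}N_j\xi_{-j},\ U\Big),\qquad f_\ell(U)=\mathbb E\,\ell(V(U)).$$

This class contains the steady state of every stabilizing linear controller, as well as nonlinear policies with unlimited memory. The functional $f_\ell$ is $\alpha$-strongly convex, and it has the Lipschitz gradient
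$$\nabla f_\ell(U)=\nabla_u\ell(V)+\sum_{j\ge1}G_j^\top\,\mathbb E_0\nabla_y\ell(V_j). \tag{3}$$
It therefore has a unique minimizer $U^\star(\ell)$, with $\|U^\star(\ell)\|\lesssim1$.

**Definition 2.2.** Let $\phi(U)=(V_{-1},\dots,V_{-2n})$, and let $\phi^\star=\phi(U^\star(\ell))$. The *excitation* of the optimal policy is $\gamma(\ell)=\lambda_{\min}(\mathbb E\,\phi^\star\phi^{\star\top})$.

We measure the distance between losses by $|\nabla(\ell-\ell')(0)|+\sup_v\|\nabla^2(\ell-\ell')(v)\|$. By strong convexity, $U^\star$, $\gamma$ and $\sqrt\gamma$ are Lipschitz in the loss and in $\theta$ under Assumptions 2.1 and 2.2. Also $\gamma\lesssim1$.

## 3 Nonlinear Controller

The optimal policy is a feedback of the filter state, and it forgets the past quickly. Throughout, $\Lambda=\log T$.

**Lemma 3.1.** *We have $U^\star=\pi(s_0,e_0)$ for a Lipschitz map $\pi$, where $s_0$ is the stationary filter state under $U^\star$. Let $H=\lceil c_1\Lambda\rceil$ and $D=c_1\sqrt\Lambda$, with $c_1$ a sufficiently large constant. Let $\mathcal K\subset\mathcal H$ consist of the functions of $\xi_0,\dots,\xi_{-H+1}$ that are bounded by $D$. Then the projection $\bar U$ of $U^\star$ onto $\mathcal K$ satisfies $\|\bar U-U^\star\|\le1/T$.*

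The proof is in Appendix A.1.

Now consider the regulator cost $\ell^0(v)=y^\top Qy+u^\top Ru$, with $Q,R\succ0$. Let $P$ be the stabilizing solution of the control Riccati equation with state weight $C^\top QC$. Put
$$M=R+B^\top PB,\quad K=M^{-1}B^\top PA,\quad \Phi=A-BK,\quad J=\begin{bmatrix}C\\-K\end{bmatrix},\quad J_0=\begin{bmatrix}I\\-KL\end{bmatrix}.$$
Note that $RK=B^\top P\Phi$. The deviation of an input from the LQG law is $\omega_t=u_t+K(s_t+Le_t)$. In these terms,
$$s_{t+1}=\Phi(s_t+Le_t)+B\omega_t,\qquad v_t=Js_t+J_0e_t+(0,\omega_t). \tag{4}$$
Completing the square gives
$$\mathbb E\,\ell^0(v_t)=\mathbb E\big[\omega_t^\top M\omega_t+s_t^\top Ps_t-s_{t+1}^\top Ps_{t+1}\big]+\text{const}. \tag{5}$$

The LQG optimum has $\omega=0$. By (4), the $2n(m+p)$ coordinates of $\phi^\star$ are then linear functions of only $n+2nm$ variables. Hence $\gamma(\ell^0)=0$ for every system.

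**Definition 3.1.** A *penalized regulator cost* is a loss $\ell=\ell^0+h$, where
$$h(v)=\text{an affine function}+\sum_{i=1}^{\nu}h_i(E_iv),\qquad\nu\ge1.$$
The matrices $E_i$ have full row ranks $d_1\le\dots\le d_\nu$ and pairwise distinct row spaces. Each $h_i$ is $C^2$ and not affine, and $\nabla^2h_i(x)\to0$ as $|x|\to\infty$.

Admissible penalties include $\log\cosh x$, $\log(1+e^x)$, the pseudo-Huber function $\sqrt{1+|x|^2}$, and smooth bumps. They may act on outputs, on inputs, or on mixtures of the two.

**Theorem 3.1 (Excitation for almost every system).** *Fix $\sigma_w,\sigma_z,Q,R$ and $E_1,\dots,E_\nu$, and suppose that $p\le n$ and $d_1<n$. There is a Lebesgue-null set $\mathcal Z$ of triples $(A,B,C)$ with the following property. For every stable system outside $\mathcal Z$, and every penalized regulator cost with these data whose Hessian is uniformly positive definite, $\gamma(\ell)>0$.*

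The set $\mathcal Z$ is described by explicit rank conditions in Appendix A.2, and it does not depend on the functions $h_i$. The condition $p\le n$ cannot be dropped in general. If $h$ depends only on $y$ and $Ba=0$, then (3) gives $a^\top RU^\star=0$.

The proof is in Appendix A.3. A failure of excitation first forces some component $a^\top\omega$ of the optimal deviation to be constant. We then isolate the first penalty at a future time $j$, which yields $E_1J\Phi^{j-1}BM^{-1}a=0$. Since $j$ is arbitrary, observability gives $a=0$.

Outside Definition 3.1 we have the following result, proved in Appendix A.4.

**Theorem 3.2 (Excitation for generic losses).** *Fix any stable system, of any dimensions. Among $C^2$ losses with bounded and uniformly positive definite Hessian, those with $\gamma(\ell)>0$ form an open dense set.*

## 4 Regret Analysis

Let $\bar\ell=T^{-1}\sum_t\ell_t$. We compare the agent with the best stationary policy for the whole loss sequence:
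$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\ell_t(v_t)-\min_{U\in\mathcal H}\sum_{t=1}^Tf_{\ell_t}(U).$$
The minimizer is $U^\star=U^\star(\bar\ell)$, and we write $\gamma=\gamma(\bar\ell)$.

### 4.1 MixOn

Our algorithm, MixOn, mixes online learners, one for each candidate model. Let $\Theta_T\subset\Theta$ be a $T^{-5}$-net with $\log|\Theta_T|\lesssim\Lambda$.

Each $\theta'\in\Theta_T$ runs projected gradient descent in the policy space of its own model:
$$U^{\theta',1}=0,\qquad U^{\theta',t+1}=\mathrm{proj}_{\mathcal K}\Big(U^{\theta',t}-\tfrac2{\alpha t}\nabla f^{\theta'}_{\ell_t}(U^{\theta',t})\Big).$$
It also filters the real data, by $s'_1=0$ and $s'_{t+1}=(A'-F'C')s'_t+B'u_t+F'y_t$. Its *advice* $u_t^{\theta'}$ is zero for $t<H$. For $t\ge H$, the advice is $U^{\theta',t}$ evaluated at the last $H$ residuals $S'^{-1}(y_s-C's'_s)$. We use Borel versions that are bounded by $D$ everywhere.

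The true model recovers the true innovations whatever inputs are played. Its advice is therefore unaffected by the agent's mistakes.

Let $\phi_s=(v_{s-1},\dots,v_{s-2n})$, padded with zeros, and let $\lambda(t)=\lambda_{\min}(\sum_{s<t}\phi_s\phi_s^\top)$. Put $D'=c_2D$ for a sufficiently large constant $c_2$, and $\mu=\min\{1/(4DD'),\ \alpha/(8D'^2)\}$.

**Algorithm 1 (MixOn).** Keep one probability vector on $\Theta_T$ for each residue of $t$ modulo $H+1$, all initially uniform. Epoch $i\ge0$ consists of the rounds $2^i\le t<2^{i+1}$.

1. If $\lambda(2^i)<\sqrt{2^i\Lambda}$, explore with $u_t\sim\mathcal N(0,I)$ for the first $\min\{2^i,\lceil\sqrt{2^i\Lambda}\rceil\}$ rounds of the epoch.
2. Choose the model in $\Theta_T$ that minimizes $\sum_s|y_s-C's'_s|^2$ over all completed rounds. Let $\widehat G$ be its Markov parameters.
3. In each remaining round $t$ of the epoch, let $q$ be the vector for the residue of $t$, and play $u_t=\sum_{\theta'}q(\theta')u_t^{\theta'}$.
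4. For each such $t$, after round $\min\{t+H,T\}$ compute
$$\widehat g_t=\nabla_u\ell_t(v_t)+\sum_{j=1}^{\min\{H,T-t\}}\widehat G_j^\top\nabla_y\ell_{t+j}(v_{t+j}),$$
using the estimate in force at round $t$, and project it onto the ball of radius $D'$. Multiply each $q(\theta')$ by $1+\mu\langle\widehat g_t,u_t-u_t^{\theta'}\rangle$.

The last update keeps the weights positive and preserves their sum.

### 4.2 Dynamics Learning

The next lemma shows that the data are informative unless the agent has been far from the optimal policy. Let $X=\sum_{t\le T}|u_t-\bar U_t|^2$.

**Lemma 4.1.** *Suppose that $\theta\in\Theta_T$. There is a constant $c>0$ such that, with probability $1-O(T^{-3})$, the following hold for all $t\le T$.*

1. *We have $|\xi_t|,|u_t|\le D$ and $|v_t|\lesssim D$.*
2. *An estimate computed just before round $t$ satisfies $\lambda(t)\big(\sum_j\|\widehat G_j-G_j\|\big)^2\lesssim\Lambda$.*
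3. *After an exploration phase of length $k$, we have $\lambda(t)\ge ck-O(\Lambda)$.*
4. *We have $\lambda(t)\ge c\gamma t-O(\Lambda^3+X)$.*

The proof is in Appendix B.

### 4.3 Regret Bound

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, MixOn satisfies*
$$\mathrm{Regret}(T)\lesssim\min\Big\{\sqrt{T\log^3T},\ \frac{\log^3T}{\gamma(\bar\ell)}\Big\}.$$

The proof is in Appendix C.1. Strong convexity leaves a negative multiple of $X$ in the regret, and this pays for the information lost in part 4 of Lemma 4.1. Combining the bound with Section 3 gives the main result.

**Theorem 4.2 (Polylogarithmic regret).** *Let Assumptions 2.1 and 2.2 hold. In the setting of Theorem 3.1, so that $p\le n$ and $d_1<n$, let the system lie outside $\mathcal Z$.*

1. *Suppose that every $\ell_t$ equals one penalized regulator cost $\ell$. Then the expected cost of MixOn exceeds that of every causal policy, including policies that know the system, by at most $c\log^3T$. The constant depends on the system and on $\ell$.*
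2. *Suppose that $\bar\ell$ lies in a fixed compact family of strongly convex penalized regulator costs with the given $Q,R,E_i$. Then $\mathrm{Regret}(T)\le c\log^3T$. The constant depends on the system and on the family.*

*The first conclusion also holds for every stable system and every loss in the open dense set of Theorem 3.2.*

For example, if $n\ge2$, part 2 covers $\ell_t=\ell^0+\log\cosh(y^{(1)}-b_t)$ for an arbitrary sequence $b_t\in[-1,1]$.

Finally, we determine how the two regimes meet as the penalty disappears.

**Theorem 4.3 (Sharp transition).** *Let every loss equal $\ell^0+\varepsilon h$, where $h$ is $C^2$ with bounded Hessian. Fix a stable system and a sufficiently small neighborhood of its matrices $(A,B,C)$. Let $\mathcal R_T(\varepsilon)$ be the infimum, over algorithms that know the loss, of the largest regret on this neighborhood. There are constants $c,c',\varepsilon_0>0$, independent of $T$ and $\varepsilon$, such that the following hold for $0\le\varepsilon\le\varepsilon_0$.*

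1. *If the LQG-optimal input of the system is not identically zero, then*
$$\mathcal R_T(\varepsilon)\ge c\min\{\sqrt T,\varepsilon^{-2}\}-c'.$$
2. *If $h$ is as in Definition 3.1, $p\le n$, $d_1<n$, and the system is outside $\mathcal Z$, then part 1 applies. Moreover, $c\varepsilon^2\le\gamma(\ell^0+\varepsilon h)\le c'\varepsilon^2$ on the neighborhood, and*
$$\mathcal R_T(\varepsilon)\le c'\min\{\sqrt T,\varepsilon^{-2}\}\log^3T.$$

Thus both terms of Theorem 4.1 are optimal up to logarithmic factors. Theorems 4.2 and 4.3 are proved in Appendices C.2 and C.3.

## 5 Related Works

The closest work is Lale et al. [2020], whose system model and loss class we use. We also follow their use of the predictor form for closed-loop estimation and of doubling epochs. Their algorithm is efficient and their bound holds with high probability, whereas ours is a bound in expectation. On the other hand, we prove excitation rather than assume it, and we compete with nonlinear policies. Against linear controllers, Agarwal et al. [2019] and Simchowitz et al. [2020] obtain polylogarithmic regret for known systems. The latter also obtain $\widetilde O(\sqrt T)$ for unknown systems, and we borrow their use of a negative quadratic term to absorb model errors.

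For quadratic costs, Simchowitz and Foster [2020] prove a $\sqrt T$ lower bound under full observation. Our lower bound adapts their perturbation to the Kalman filter. Ziemann and Sandberg [2022] prove such bounds for a class of partially observed systems. Logarithmic rates are possible with structural knowledge or degenerate costs [Cassel et al., 2020, Lee et al., 2024, Liu, 2026a, Vignola et al., 2026]. Liu [2026b] classifies the minimax rates of affinely parameterized LQG families. These works concern quadratic objectives, for which the optimal controller is explicit.

It is classical that nonlinear feedback can restore closed-loop identifiability [Gustavsson et al., 1977]. Wang et al. [2025] obtain polylogarithmic regret for nonlinear systems by assuming that the optimal policy is exciting. Our contribution is to derive excitation from optimality.

Xu [2026] competes with classes of nonlinear policies on a known system by averaging their counterfactual trajectories, which is related to our mixing step. We use the multiplicative update of Cesa-Bianchi et al. [2007], the treatment of delays in Weinberger and Ordentlich [2002], and the gradient descent analysis of Hazan et al. [2007]. The exponential weights in Lemma A.1 follow an idea of Combes and Thomas [1973].

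## 6 Conclusion

For almost every stable system with $p\le n$, a subquadratic penalty of rank below $n$ reduces the regret from order $\sqrt T$ to polylogarithmic. We have not proved this for every non-quadratic loss. For instance, Theorem 3.1 does not cover penalties with different limiting curvatures at $+\infty$ and $-\infty$. Finding an efficient algorithm and the optimal power of the logarithm also remain open.

# Appendix

## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

Consider processes indexed by $t\ge0$ and adapted to $\sigma(\xi_1,\dots,\xi_t)$. Given a free output $b$ and an input $u$, let $v_t=(b_t+\sum_{j=1}^tG_ju_{t-j},\ u_t)$. For losses with $\alpha I\preceq\nabla^2\ell_t\preceq\beta I$ and $\sup_t|\nabla\ell_t(0)|<\infty$, define
$$\Gamma_t(u,b)=\nabla_u\ell_t(v_t)+\sum_{j\ge1}G_j^\top\,\mathbb E_t\nabla_y\ell_{t+j}(v_{t+j}),\qquad \|u\|_k^2=\sum_{t\ge0}\varrho^{2|t-k|}\,\mathbb E|u_t|^2.$$

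**Lemma A.1.** *There is a constant $\varrho\in(\rho,1)$ such that, for all $k\ge0$ and all processes of finite norm,*
$$\|u-u'\|_k+\|v-v'\|_k\lesssim\|\Gamma(u,b)-\Gamma(u',b')\|_k+\|b-b'\|_k.$$
*For each $b$ of finite norm, the equation $\Gamma(u,b)=0$ has a unique solution of finite norm.*

*Proof.* For $\varrho>\rho$, convolution with $(G_j)$ in either time direction is bounded in $\|\cdot\|_k$, uniformly in $k$. Hence $\Gamma$ is Lipschitz in $(u,b)$.

Fix $b$. Put $a_t=\varrho^{|t-k|}$, and let $\delta$ denote differences between two inputs. Then
$$\langle\delta\Gamma,\delta u\rangle_k=\sum_t\mathbb E\Big\langle\delta\nabla\ell_t(v_t),\ \Big(\sum_{j=1}^ta_{t-j}^2G_j\,\delta u_{t-j},\ a_t^2\,\delta u_t\Big)\Big\rangle.$$
Replace $a_{t-j}^2$ by $a_t^2$, using $|a_t^2-a_{t-j}^2|\le a_ta_{t-j}(\varrho^{-j}-\varrho^j)$. The right side is then at least
$$\alpha\|\delta v\|_k^2-\beta\Big(\sum_j\|G_j\|(\varrho^{-j}-\varrho^j)\Big)\|\delta v\|_k\|\delta u\|_k.$$
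For $\varrho$ close to one, this is at least $\frac\alpha2\|\delta u\|_k^2$. A strongly monotone Lipschitz operator on a Hilbert space is a bijection with Lipschitz inverse, which proves both claims. ∎

For initial data $\chi=(s,e)$, define
$$\bar b_t(\chi)=CA^ts+N_tS^{-1}e,\qquad b_t(\chi)=\bar b_t(\chi)+\sum_{j=0}^{t-1}N_j\xi_{t-j}.$$
Take $\ell_t=\ell$. Let $u(\chi)$ solve $\Gamma=0$ with free output $b(\chi)$. Let $\bar u(\chi)$ be the deterministic solution with free output $\bar b(\chi)$, and let $\bar v(\chi)$ be its output-input pair. Since $\bar b_t$ decays like $\rho^t$, Lemma A.1 gives
$$\|u_k(\chi)-u_k(\chi')\|\lesssim\varrho^k|\chi-\chi'|,\qquad \|u(\chi)-\bar u(\chi)\|_0\lesssim1. \tag{6}$$

Conditionally on $\mathcal F_0$, equation (3) shows that $(U_t^\star)_{t\ge0}$ is a solution of finite norm with $\chi=(s_0,e_0)$. By uniqueness, $U^\star=\pi(s_0,e_0)$ with $\pi(\chi)=u_0(\chi)$, and $\pi$ is Lipschitz.

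By (6), replacing $\xi_0$ by an independent copy $\xi_0'$ changes $U_k^\star$ by $O(\varrho^k|\xi_0-\xi_0'|)$ in conditional $L^2$. The Efron–Stein inequality then gives
$$\|U^\star-\mathbb E[U^\star\mid\xi_0,\dots,\xi_{-H+1}]\|\lesssim\varrho^H.$$
Summing the martingale differences $\mathbb E_{-k}U^\star-\mathbb E_{-k-1}U^\star$ gives $|U^\star|\lesssim1+\sum_k\varrho^k|\xi_{-k}|$. Thus $U^\star$ and its conditional expectations are sub-Gaussian. Clipping the conditional expectation at $D$ proves Lemma 3.1. ∎

### A.2 The exceptional set

Let $\mathcal Z$ be the set of stable systems that violate one of the following conditions.

- **(a)** $A$ is invertible, $B$ is injective, and $(\Phi,L)$ is controllable.
- **(b)** $E_iJ_0\ne0$ and $E_iJ\Phi^tL\ne0$ for all $i$ and all $t\ge1$.
- **(c)** $E_1J$ has full row rank and $(\Phi,E_1J)$ is observable. Moreover, $\ker E_1J\not\subset\ker E_iJ\Phi^k$ whenever $k\in\mathbb Z$ and $(i,k)\ne(1,0)$.

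Here $\Phi=(I+BR^{-1}B^\top P)^{-1}A$ is invertible whenever $A$ is.

**Lemma A.2.** *If $p\le n$ and $d_1<n$, then $\mathcal Z$ is null.*

*Proof.* The stable triples form a connected open set. On it $P$ and $\Sigma$ are real-analytic, by the implicit function theorem. So each of the countably many conditions in (a) and (b) holds almost everywhere once it holds at one point.

The conditions on $A$ and $B$ are clear. For controllability, take $B=0$ and $A=\delta A_0$ with $(A_0,C^\top)$ controllable. As $\delta\to0$, $L$ tends to $C^\top$ times an invertible matrix, so small $\delta>0$ works.

For (b), write $E_i=[E^y\ E^u]$, and let $\iota$ be the first basis vector of $\mathbb R^n$. Take $A=I/2$, $C=c\iota^\top$ and $B=\iota b^\top$.

- If $E^y\ne0$, choose $b=0$ and $E^yc\ne0$.
- Otherwise choose $c\ne0$ and $E^uR^{-1}b\ne0$. Then each $K\Phi^tL$, $t\ge0$, is a nonzero multiple of $R^{-1}bc^\top S^{-2}$.

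For (c), first regard $(\Phi,J)$ as free matrices, with $\Phi$ invertible. Each condition fails on an algebraic set, so again one example suffices. The rank and observability conditions are clear.

- For $k=0$ and $i\ne1$, choose a row $\eta$ of $E_i$ outside the row space of $E_1$. Since $d_1<n$, we can choose $J$ so that $\eta J$ and the rows of $E_1J$ are independent.
- For $k\ne0$, choose $J$ with $E_iJ\ne0$, and a nonzero $x\in\ker E_1J$. As $\Phi$ ranges near $I$, the vector $\Phi^kx$ covers a neighborhood of $x$. So $E_iJ\Phi^kx\ne0$ for some $\Phi$.

Almost every system has $A$ invertible and $(A,C)$ observable. Such a system is recovered from $(\Phi,J)$ by
$$P=\sum_{t\ge0}(J\Phi^t)^\top\mathrm{diag}(Q,R)\,J\Phi^t\succ0,\qquad B^\top=RK\Phi^{-1}P^{-1},\qquad A=\Phi+BK.$$
This is a smooth map on an open set, between spaces of equal dimension. It therefore sends null sets to null sets. ∎

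### A.3 Proof of Theorem 3.1

Define $\omega(\chi)=\pi(\chi)+K(s+Le)$. For the loss $\ell^0$, the deterministic solution is
$$v_0^0=Js+J_0e,\qquad v_t^0=J\Phi^t(s+Le)\quad(t\ge1).$$
We have $\nabla h(v)=o(|v|)$. So this trajectory has residual $\|\Gamma\|_0=o(|\chi|)$ for the loss $\ell$. Lemma A.1 and (6) give, for each fixed $t$,
$$\bar v_t(\chi)=v_t^0(\chi)+o(|\chi|),\qquad\omega(\chi)=o(|\chi|). \tag{7}$$

**Lemma A.3 (Limits at infinity).** *Let $\chi^k$ be a sequence and $\mathcal I$ a set of pairs $(i,t)$. Suppose that $E_i\bar v_t(\chi^k)=0$ for $(i,t)\in\mathcal I$, and that $|E_i\bar v_t(\chi^k)|\to\infty$ for all other pairs. Put $\tilde h_i(x)=h_i(x)-\nabla h_i(0)^\top x$. Let $\omega^\infty(\chi)$ be the initial deviation of the solution with free output $b(\chi)$ and losses*
$$\ell_t^\infty(v)=\ell^0(v)+\sum_{i:(i,t)\in\mathcal I}\tilde h_i(E_iv).$$
*Then $\omega(\chi^k+\chi)-\omega(\chi^k)\to\omega^\infty(\chi)-\omega^\infty(0)$ for every $\chi$.*

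*Proof.* The difference $u(\chi^k+\chi)-\bar u(\chi^k)$ solves $\Gamma=0$ with free output $b(\chi)$ and losses
$$\ell_t^k(v)=\ell(\bar v_t(\chi^k)+v)-\nabla\ell(\bar v_t(\chi^k))^\top v.$$
Their gradients vanish at zero, and their Hessians converge pointwise to those of $\ell_t^\infty$. In particular, $\ell_t^\infty$ obeys the same Hessian bounds. The gradients converge pointwise and are dominated by $\beta|v|$. By dominated convergence, the solution for $\ell^\infty$ has residual tending to zero in the system for $\ell^k$. Now apply Lemma A.1, and subtract the same statement for $\chi=0$. ∎

We also use three elementary facts.

- **(F1)** Let $\Psi$ be continuous, with $\Psi(x)=Yx+o(|x|)$ for a surjective matrix $Y$. Then $\Psi$ is onto. Moreover, for each $x^\circ\in\ker Y$ it has zeros $x^k=kx^\circ+o(k)$ for all large $k$. To find the zeros, apply Brouwer's theorem to $y\mapsto y-\Psi(kx^\circ+Y^\dagger y)$ on $|y|\le k$. For surjectivity, subtract the target from $\Psi$.
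- **(F2)** Suppose that a continuous function of polynomial growth has constant convolution with a Gaussian measure, possibly degenerate. Then the function is constant, because the Fourier transform of the Gaussian is smooth and nowhere zero.
- **(F3)** Let $g$ have Lipschitz gradient. Suppose that $\omega^\top M\omega+g(x+Y\omega)$ is uniformly strongly convex in $\omega$, with minimizer $\omega_x$ and minimum $\mathcal M_Yg(x)$. Then $\nabla\mathcal M_Yg(x)=\nabla g(x+Y\omega_x)$. The map $x\mapsto x+Y\omega_x$ is onto, since $x'$ is the image of $x'+\frac12YM^{-1}Y^\top\nabla g(x')$. Hence, if a directional derivative of $\mathcal M_Yg$ is constant, the same derivative of $g$ is constant.

Fix a system outside $\mathcal Z$, and suppose that $r^\top\phi^\star=0$ almost surely for some $r\ne0$.

**Step 1: some component of $\omega$ does not depend on the innovation.** Fix $s_0$. By (4) and (7), the optimal closed loop satisfies
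$$s_n=\sum_{t<n}\Phi^{n-t}Le_t+o(|(e_0,\dots,e_{n-1})|).$$
By (a) and (F1), this continuous map is onto. Hence the stationary state has full support.

Shift the relation to the times $0,\dots,2n-1$ and expand it by (4). It takes the form
$$\eta^\top s_0+\sum_t\eta_t^\top e_t+\sum_ta_t^\top\omega(s_t,e_t)=0. \tag{8}$$
By continuity and full support, (8) holds for all $(s_0,e_0,\dots,e_{2n-1})$. The last sum is sublinear in these variables, so $\eta=0$ and every $\eta_t=0$.

For fixed $s_0$, the map $(e_t,\omega_t)_t\mapsto(v_t)_t$ is block triangular and invertible. Since $r\ne0$, some $a_t$ is nonzero. Let $a=a_t$ be the last nonzero one. By (8), $a^\top\omega(s_t,e_t)$ does not depend on $e_t$. Since $s_t$ has full support, $a^\top\omega(s,e)$ is a function of $s$ alone.

**Step 2: this component is constant.** A finite-dimensional real vector space is not a countable union of proper subspaces. So by (b) there is a vector $e^\circ$ with $E_iJ_0e^\circ\ne0$ and $E_iJ\Phi^tLe^\circ\ne0$ for all $i$ and all $t\ge1$.

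By (7), Lemma A.3 applies to $\chi^k=(0,ke^\circ)$ with $\mathcal I$ empty. In that case $\omega^\infty=0$, and so
$$a^\top[\omega(s,0)-\omega(0,0)]=a^\top[\omega(s,ke^\circ)-\omega(0,ke^\circ)]\longrightarrow0.$$
Therefore $a^\top\omega$ is constant.

**Step 3: isolating one penalty.** Fix $j\ge1$. By (c), there is $s^\circ\in\ker E_1J\Phi^j$ with $E_iJ\Phi^ts^\circ\ne0$ for every $(i,t)\ne(1,j)$, $t\ge0$. Apply (F1) to the map $s\mapsto E_1\bar v_j(s,0)$. It gives points $s^k=ks^\circ+o(k)$ with $E_1\bar v_j(s^k,0)=0$.

By (7), Lemma A.3 applies to $\chi^k=(s^k,0)$ with $\mathcal I=\{(1,j)\}$. Hence $a^\top\omega^\infty$ is constant for the limit problem, whose only penalty is $\tilde h_1(E_1v_j)$.

**Step 4: propagating the constant direction.** Consider the problem of minimizing
$$\mathbb E\Big[\sum_{t\le j}\omega_t^\top M\omega_t+\tilde h_1(E_1v_j)\Big],$$
and continue its solution with $\omega_t=0$ for $t>j$. By (5), this policy is optimal for the losses $\ell_t^\infty$ on every horizon beyond $j$, with terminal cost $s^\top Ps$. Letting the horizon grow in its first-order conditions gives $\Gamma=0$. It is therefore the solution of the limit problem.

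Let $E_1^u$ be the input block of $E_1$. Dynamic programming gives the value functions
$$Z_j(s)=\mathbb E\,\mathcal M_{E_1^u}\tilde h_1(E_1Js+E_1J_0e),\qquad Z_t(s)=\mathbb E\,\mathcal M_BZ_{t+1}(\Phi s+\Phi Le)\quad(1\le t<j).$$
These functions have Lipschitz gradients. Each minimization is strongly convex, because the losses $\ell_t^\infty$ are strongly convex and their value functions $s^\top Ps+Z_t(s)$ are convex.

At time zero, with $x=\Phi(s+Le)$,
$$2M\omega^\infty+B^\top\nabla Z_1(x+B\omega^\infty)=0.$$
Put $b=BM^{-1}a$. By Step 3 and the surjectivity in (F3), the derivative of $Z_1$ along $b$ is constant.

Suppose that the derivative of $Z_t$ along a vector $b'$ is constant, with $t<j$. Since $\Phi$ is invertible, (F2) and then (F3) show that the derivative of $Z_{t+1}$ along $\Phi b'$ is constant. At time $j$ the same argument applies, because $E_1J$ is onto. We conclude that the derivative of $h_1$ along
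$$c_j=E_1J\Phi^{j-1}b$$
is constant.

If $c_j\ne0$, then $\nabla^2h_1$ is invariant under translation along $c_j$. It vanishes at infinity, so it vanishes everywhere, and $h_1$ is affine. This is excluded, so $c_j=0$ for every $j\ge1$. Observability gives $b=0$, and injectivity of $B$ gives $a=0$. This contradicts Step 1. ∎

### A.4 Proof of Theorem 3.2

Openness follows from the continuity of $\gamma$. For density, take any nonempty open set of losses, and choose $\ell$ in it to maximize the rank of $\mathbb E\phi^\star\phi^{\star\top}$. The rank is then constant near $\ell$, so the kernel varies continuously. Suppose that the kernel contains $r\ne0$.

The linear part of $U\mapsto r^\top\phi(U)$ is a causal filter with summable coefficients. This filter is nonzero. Otherwise $r^\top\phi(0)=0$, which forces the output part of $r$ to vanish, and then the input part vanishes as well. After a time shift, the filter is
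$$\mathcal AU=a^\top U+\sum_{j\ge1}a_j^\top U_{-j},\qquad a\ne0.$$

Let $\mathcal T$ be the Gateaux derivative of $\nabla f_\ell$ at $U^\star$. It is bounded, self-adjoint and coercive. For $h\in C^2$ with bounded first and second derivatives, put $g_h=\nabla f_h(U^\star)$. The gradient of $f_{\ell+\varepsilon h}$ at $U^\star-\varepsilon\mathcal T^{-1}g_h$ is $o(\varepsilon)$. By strong convexity,
$$U^\star(\ell+\varepsilon h)=U^\star-\varepsilon\mathcal T^{-1}g_h+o(\varepsilon).$$

Choose kernel vectors $r_\varepsilon\to r$ for the perturbed losses. Divide the identity $(r_\varepsilon-r)^\top\phi^\star=-r_\varepsilon^\top(\phi^\star_\varepsilon-\phi^\star)$ by $\varepsilon$, and let $\varepsilon\to0$. This shows that $\mathcal A\mathcal T^{-1}g_h$ lies in one fixed finite-dimensional space for all $h$, namely a shift of the span of the coordinates of $\phi^\star$.

Now take $h^k(y,u)=\sin(ky^{(1)})\arctan(a^\top u)$. Let $Y$ be the first output under $U^\star$, and put
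$$\psi^k=\frac{\sin(kY)}{1+(a^\top U^\star)^2},\qquad\zeta^k=k\cos(kY)\arctan(a^\top U^\star).$$
Given $\mathcal F_{-1}$, the variable $Y$ is a nondegenerate Gaussian, and $U^\star$ is Lipschitz in $e_0$ by Lemma 3.1. The Riemann–Lebesgue lemma shows that $\psi^k\to0$ weakly, that $\mathbb E_{-1}\psi^k\to0$ in $L^2$, and that $\|\psi^k\|$ has a positive limit. After one Gaussian integration by parts, it also gives $\mathbb E_{-1}\zeta^k\to0$ in $L^2$.

By (3), $g_{h^k}=a\psi^k+o(1)$. Therefore
$$\langle\psi^k,\mathcal A\mathcal T^{-1}g_{h^k}\rangle=\langle a\psi^k,\mathcal T^{-1}a\psi^k\rangle+o(1),$$
which stays bounded away from zero. But the left side pairs a weakly null sequence with a bounded sequence in a finite-dimensional space, so it tends to zero. This contradiction gives $\gamma(\ell)>0$. ∎

## B Proofs for Dynamics Learning

We prove the four parts of Lemma 4.1. Part 1 follows from Gaussian tail bounds and stability.

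**Part 2.** For $\theta'\in\Theta_T$, the difference of predictions $\Delta_s=C's'_s-Cs_s$ is determined before $e_s$ is drawn. Apply Ville's inequality to the Gaussian exponential supermartingale, and take a union bound over $\Theta_T$. With probability $1-T^{-3}$, for all $t$ and $\theta'$,
$$\sum_{s<t}\langle e_s,\Delta_s\rangle\le\tfrac14\sum_{s<t}|\Delta_s|^2+O(\Lambda).$$
The least squares model satisfies $\sum|\Delta_s|^2\le2\sum\langle e_s,\Delta_s\rangle$. Hence $\sum_{s<t}|\Delta_s|^2\lesssim\Lambda$ for this model.

Let $\mathsf z$ denote the delay operator, and measure a power series by the sum of the norms of its coefficients. With $\bar A=A-FC$, the predictor is
$$\mathcal P=[\mathcal P_y\ \mathcal P_u]=\mathsf zC(I-\mathsf z\bar A)^{-1}[F\ B].$$
The polynomial $d=\det(I-\mathsf z\bar A)$ has $\|d\|\le2^n$ and $\|1/d\|\le(1-\rho)^{-n}$.

The series $dd'(\mathcal P'-\mathcal P)$ contains only the powers $\mathsf z,\dots,\mathsf z^{2n}$. If $W$ is its coefficient matrix, then $(dd'\Delta)_s=W\phi_s$. Consequently
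$$\lambda(t)\|\mathcal P'-\mathcal P\|^2\lesssim\lambda(t)\|W\|^2\le\sum_{s<t}|W\phi_s|^2\lesssim\Lambda.$$
Finally, $G=(I-\mathcal P_y)^{-1}\mathcal P_u$ gives
$$G'-G=(I-\mathcal P_y')^{-1}\big[(\mathcal P_u'-\mathcal P_u)+(\mathcal P_y'-\mathcal P_y)G\big].$$
The factor $(I-\mathcal P_y')^{-1}=I+\mathsf zC'(I-\mathsf zA')^{-1}F'$ has bounded norm, which proves part 2.

**Part 3.** Divide the exploration phase into blocks of $2n$ rounds. Given the past before a block, its vector $\phi_s$ is Gaussian with covariance bounded below. This holds because the map from the block's innovations and inputs to $\phi_s$ is triangular with bounded inverse. So for each unit vector $r$, $|r^\top\phi_s|$ exceeds a positive constant with conditional probability at least $1/2$. Azuma's inequality, a union bound over a $T^{-2}$-net of the sphere, and part 1 give the claim.

**Part 4.** Define $\bar\phi_s$ from the shift $\phi(\bar U)_s$ by truncating both sums in Definition 2.1 at $H$, and clipping the innovations in the second sum at $D$. This process is stationary and bounded by $O(D)$. Each term depends on $O(H)$ consecutive innovations and is within $O(1/T)$ of $\phi^\star_s$ in $L^2$. Thus $\mathbb E\bar\phi_s\bar\phi_s^\top\succeq(\gamma-O(1/T))I$.

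We use the matrix Chernoff bound [Tropp, 2012]. It concerns independent positive semidefinite $d\times d$ matrices of norm at most $b$, whose expected sum has least eigenvalue $\lambda_0$. Their sum has least eigenvalue at least $\lambda_0/2$, except with probability $de^{-\lambda_0/(8b)}$.

Split $(\bar\phi_s)$ into $O(H)$ subsequences with independent terms, and apply this bound to each. With the required probability, for all $t\le T$,
$$\sum_{s<t}\bar\phi_s\bar\phi_s^\top\succeq\big(\gamma t/2-O(HD^2\Lambda)\big)I.$$
On the event of part 1, stability gives $\sum_{s\le T}|\phi_s-\bar\phi_s|^2\lesssim X+\Lambda$. The claim follows from $(r^\top\phi_s)^2\ge\frac12(r^\top\bar\phi_s)^2-|\phi_s-\bar\phi_s|^2$ for unit $r$. ∎

## C Proofs for Regret Bound

### C.1 Proof of Theorem 4.1

**Reduction to the net.** Let $\theta'\in\Theta_T$ be nearest to $\theta$. By the resolvent identity, their predictors and Markov parameters differ by $O(T^{-5})$. Under either model $\mathbb E|v_t|^4\lesssim\Lambda^2$, because each input is either bounded by $D$ or standard Gaussian.

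The chain rule bounds the relative entropy between the two laws of the record by $O(T^{-9}\Lambda)$. By the Pinsker and Cauchy–Schwarz inequalities, the expected total costs differ by $O(1)$. The benchmarks also differ by $O(1)$, and the excitations differ by $O(T^{-5})$. The second bound of the theorem matters only when $\gamma\ge T^{-1/2}$. We may therefore assume that $\theta\in\Theta_T$.

**Regret of the true model's advice.** Write $U^{(t)}=U^{\theta,t}$ and $u_t^\circ=u_t^\theta$. Gradients on $\mathcal K$ have norm $O(D)$. With $\delta_t=\|U^{(t)}-\bar U\|$, projection and strong convexity give
$$f_{\ell_t}(U^{(t)})-f_{\ell_t}(\bar U)\le\frac{\alpha t}4(\delta_t^2-\delta_{t+1}^2)-\frac\alpha2\delta_t^2+O(D^2/t).$$
The sum over $t$ is at most $O(\Lambda^2)-\frac\alpha4\sum_t\delta_t^2$.

Let $\mathcal C(u)$ be the total cost of an input sequence under the realized innovations. Let $v^\circ$ be the trajectory generated by $u^\circ$. For $t\ge H$, the advice $u_t^\circ$ is the shift of $U^{(t)}$ by $t$. Also $\|U^{(t)}-U^{(t-j)}\|\lesssim Dj/t$ for $j\le H\le t/2$. Hence, for $t\ge2H$,
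$$\|v_t^\circ-V(U^{(t)})_t\|\lesssim D/t.$$
The corresponding expected losses differ by $O(D^2/t)$. The first $2H$ rounds contribute $O(HD^2)$. Using Lemma 3.1, we obtain
$$\mathbb E\Big[\mathcal C(u^\circ)+\frac\alpha4\sum_t|u_t^\circ-\bar U_t|^2\Big]\le\sum_tf_{\ell_t}(U^\star)+O(\Lambda^2). \tag{9}$$

**Cost of mixing.** Work on the event of Lemma 4.1. Let
$$g_t=\nabla_u\ell_t(v_t)+\sum_{j=1}^{T-t}G_j^\top\nabla_y\ell_{t+j}(v_{t+j})$$
be the gradient of $\mathcal C$ at the played sequence. Strong convexity gives
$$\mathcal C(u)-\mathcal C(u^\circ)\le\sum_t\langle g_t,u_t-u_t^\circ\rangle-\frac\alpha2\sum_t|u_t-u_t^\circ|^2.$$
Each exploration round contributes $O(\Lambda)$ to the first sum.

In the other rounds put $r_t=\langle\widehat g_t,u_t-u_t^\circ\rangle$, so that $|\mu r_t|\le1/2$. The weight of $\theta$ never exceeds one. Applying $\log(1+x)\ge x-x^2$ in each residue class gives
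$$\sum_tr_t\le\frac{(H+1)\log|\Theta_T|}\mu+\mu\sum_tr_t^2\le O(\Lambda^3)+\frac\alpha8\sum_t|u_t-u_t^\circ|^2.$$

Let $\mathcal E_i$ be $\Lambda$ times the number of exploration rounds of epoch $i$, plus the sum of $|\widehat g_t-g_t|^2$ over its other rounds. Young's inequality yields
$$\mathcal C(u)-\mathcal C(u^\circ)\le O\Big(\Lambda^3+\sum_i\mathcal E_i\Big)-\frac\alpha4\sum_t|u_t-u_t^\circ|^2.$$
Since $X\le2\sum|u_t-u_t^\circ|^2+2\sum|u_t^\circ-\bar U_t|^2$, it follows that
$$\mathcal C(u)-\mathcal C(u^\circ)-\frac\alpha4\sum_t|u_t^\circ-\bar U_t|^2\le O\Big(\Lambda^3+\sum_i\mathcal E_i\Big)-\frac\alpha8X. \tag{10}$$

**Cost of learning.** For large $c_2$, the projection of $\widehat g_t$ is inactive on our event. Let $\lambda_i$ be the value of $\lambda$ when epoch $i$ computes its estimate. Part 2 of Lemma 4.1 gives
$$|\widehat g_t-g_t|^2\lesssim\Lambda\min\{1,\Lambda/\lambda_i\}+1/T.$$
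Once $2^i$ exceeds a large constant times $\Lambda$, either the test or part 3 ensures that $\lambda_i\gtrsim\sqrt{2^i\Lambda}$. Earlier epochs satisfy $\mathcal E_i\lesssim2^i\Lambda$. In all cases,
$$\mathcal E_i\lesssim\sqrt{2^i\Lambda^3}. \tag{11}$$
So the right side of (10) is $O(\sqrt{T\Lambda^3})$.

Now suppose that $\gamma>0$. Let $t_0$ be a large constant times $(\Lambda^3+X)/\gamma+\Lambda/\gamma^2$. By part 4, every epoch with $2^i\ge t_0$ skips exploration and has $\lambda_i\gtrsim\gamma2^i$. For such epochs $\mathcal E_i\lesssim\Lambda^2/\gamma$. Using (11) for the earlier epochs, and $\gamma\lesssim1$,
$$\sum_i\mathcal E_i\lesssim\sqrt{t_0\Lambda^3}+\Lambda^3/\gamma\lesssim\Lambda^3/\gamma+\sqrt{\Lambda^3X/\gamma}.$$
The negative term in (10) absorbs the square root. So the right side of (10) is also $O(\Lambda^3/\gamma)$.

The left side of (10) has $L^2$ norm $O(T\Lambda)$, so the complement of our event contributes $O(1)$. Taking expectations and adding (9) completes the proof. ∎

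### C.2 Proof of Theorem 4.2

Theorems 3.1 and 3.2 give $\gamma>0$. By continuity, $\gamma$ is bounded below on a compact family. Theorem 4.1 then gives the bounds against stationary policies.

It remains to compare with arbitrary causal policies. We claim that, for a fixed loss, every causal policy of finite cost satisfies
$$\mathrm{Regret}(T)\ge\frac\alpha4\sum_{t\le T}\|u_t-U_t^\star\|^2-O(1). \tag{12}$$
Let $V^\star$ and $s^\star$ be the stationary optimal trajectory, and put $\delta_t=u_t-U_t^\star$. Then
$$v_t-V_t^\star=\Big(\sum_{j=1}^{t-1}G_j\delta_{t-j}-CA^{t-1}s_1^\star,\ \delta_t\Big).$$
Apply strong convexity at $V_t^\star$, sum over $t$, and take expectations. Since (3) vanishes at $U^\star$, the linear terms leave only the initial-state term and the tails $j>T-t$. Their total is $O(1+\sum_t\rho^{T-t}\|\delta_t\|)$, and Young's inequality gives (12).

Thus no causal policy improves on the stationary benchmark by more than a constant. ∎

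### C.3 Proof of Theorem 4.3

Constants in this proof may depend on the fixed system, the neighborhood, $Q$, $R$ and $h$.

Let $\Omega^\varepsilon$ be the deviation $\omega_0$ under the stationary optimum for $\ell^0+\varepsilon h$. Deviations parametrize $\mathcal H$, because $A$ and $\Phi$ are stable. By (4) and (5), the optimality condition is
$$2M\Omega^\varepsilon=-\varepsilon\Big(\nabla_uh(V)+\sum_{t\ge1}(J\Phi^{t-1}B)^\top\mathbb E_0\nabla h(V_t)\Big). \tag{13}$$
In particular, $\|\Omega^\varepsilon\|\lesssim\varepsilon$.

**Lower bound.** Take an algorithm whose largest regret on the neighborhood is $\mathcal R<\infty$. Up to a decaying initial term, $\omega_t-\Omega_t^\varepsilon$ is a stable causal filter of $u-U^\star$. So (12) gives, for every system in the neighborhood and every $N\le T$,
$$\mathbb E\sum_{t\le N}|\omega_t|^2\lesssim\mathcal D:=\mathcal R+c_3+\varepsilon^2N, \tag{14}$$
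where $c_3$ is a sufficiently large constant.

Let $N$ be large and put $\delta=N^{-1/4}$. Consider the alternative system
$$A'=A+\delta BK,\qquad B'=(1+\delta)B,\qquad C'=C,$$
with the same measurement noise and with process noise covariance
$$W'=\Sigma-A'(\Sigma-LS^2L^\top)A'^\top=\sigma_w^2I+O(\delta).$$
It has the same $\Sigma$, $L$ and $S$. The change of state coordinates $\sigma_wW'^{-1/2}$ turns it into a system of the form (1) inside the neighborhood, without changing its input-output law.

Run both Kalman filters on the same record. Then
$$s'_{t+1}-s_{t+1}=A'(I-LC)(s'_t-s_t)+\delta B\omega_t.$$
Hence $\sum_{t\le N}|s'_t-s_t|^2\lesssim\delta^2\sum_{t\le N}|\omega_t|^2$. The relative entropy between the laws of the first $N$ rounds is therefore $O(\delta^2\mathcal D)$.

Next we compare the two optimal gains, with dots denoting derivatives at $\delta=0$. We have $\dot\Phi=-B\dot K$. Differentiating $P=C^\top QC+K^\top RK+\Phi^\top P\Phi$, and using $RK=B^\top P\Phi$, gives $\dot P=\Phi^\top\dot P\Phi$. So $\dot P=0$. Differentiating $RK=B^\top P\Phi$ then gives $M\dot K=RK$.

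With $\hat x_t=s_t+L(y_t-Cs_t)$, the two deviations satisfy
$$\omega'_t-\omega_t=(K'-K)\hat x_t+K'(I-LC)(s'_t-s_t).$$
Thus, on every record,
$$\delta^2\sum_{t\le N}|K\hat x_t|^2\lesssim\sum_{t\le N}\big(|\omega_t|^2+|\omega'_t|^2+\delta^4|\hat x_t|^2\big). \tag{15}$$

Suppose that $\mathcal D\le\eta\sqrt N$ for a small constant $\eta$. Under the original system, $\hat x$ differs from its LQG trajectory by a stable filter of $\omega$, and the LQG input has positive variance. By the ergodic theorem and Markov's inequality, for large $N$ the following hold together with probability at least $3/4$:
$$\sum|\omega_t|^2\lesssim\eta\sqrt N,\qquad\sum|K\hat x_t|^2\gtrsim N,\qquad\sum|\hat x_t|^2\lesssim N.$$
On this event, (15) gives $\sum|\omega'_t|^2\gtrsim\sqrt N$. The relative entropy is $O(\eta)$, so by Pinsker's inequality the event has probability at least $1/2$ under the alternative. Then (14) gives $\mathcal D\gtrsim\sqrt N$, with a constant independent of $\eta$. This is a contradiction for small $\eta$.

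Hence $\mathcal R+c_3+\varepsilon^2N>\eta\sqrt N$ for all large $N\le T$. Taking $N=\min\{T,\lfloor\eta^2/(4\varepsilon^4)\rfloor\}$ proves part 1. Bounded values of $N$ are covered by (12) and the constant $c'$.

**Upper bound.** Outside $\mathcal Z$ we have $P\succ0$, so $K=R^{-1}B^\top P\Phi\ne0$. Together with the controllability of $(\Phi,L)$, this shows that the LQG input is nonzero, and part 1 applies. Since $\gamma(\ell^0)=0$ and $\sqrt\gamma$ is Lipschitz, $\gamma\lesssim\varepsilon^2$.

Suppose that the matching lower bound on $\gamma$ fails on every neighborhood and for every $\varepsilon_0$. Then there are systems converging to the given one, weights $\varepsilon_k\downarrow0$ and unit vectors $r_k$ such that $\|r_k^\top\phi^\star\|=o(\varepsilon_k)$.

By (13), $\Omega^{\varepsilon_k}/\varepsilon_k$ converges in $L^2$ to $\omega^1(s_0,e_0)$, where $s_0$ is the stationary LQG state and
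$$\omega^1(\chi)=-\tfrac12M^{-1}\Big(\nabla_uh(v_0)+\sum_{t\ge1}(J\Phi^{t-1}B)^\top\mathbb E\nabla h(v_t)\Big). \tag{16}$$
Here $v$ is the noisy LQG trajectory started from $\chi$.

Expand $r_k^\top\phi^\star$ as in (8). The vector $(s_0,e_0,\dots,e_{2n-1})$ has nonsingular covariance under LQG, so its coefficients are $O(\varepsilon_k)$. Because $|r_k|=1$, the coefficients $(a_t)$ converge along a subsequence to a nonzero limit. Divide by $\varepsilon_k$ and pass to a further subsequence. We obtain the relation (8) for $\omega^1$, under the LQG dynamics, with some $a_t\ne0$.

The function $\omega^1$ is Lipschitz and sublinear. So Step 1 of Appendix A.3 gives a vector $a\ne0$ for which $a^\top\omega^1(s,e)$ does not depend on $e$. By dominated convergence in (16), $\omega^1(s,ke^\circ)-\omega^1(0,ke^\circ)\to0$. Hence $a^\top\omega^1$ is constant.

Now take $s^\circ$ and $c_j$ as in Steps 3 and 4, and let $k\to\infty$ in the identity $a^\top[\omega^1(ks^\circ+s,0)-\omega^1(ks^\circ,0)]=0$. Only the term of (16) from the first penalty at time $j$ survives. It follows that
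$$s\longmapsto\mathbb E\,c_j^\top\nabla h_1(E_1J\Phi^js+\zeta)$$
is constant, for a fixed Gaussian vector $\zeta$. By (F2), the derivative of $h_1$ along $c_j$ is constant. As in Step 4, this holds for every $j$ and forces $a=0$, a contradiction.

Thus $\gamma\gtrsim\varepsilon^2$ on a neighborhood, for all small $\varepsilon$. A small enough neighborhood satisfies Assumption 2.1 with common constants, and Theorem 4.1 gives the upper bound. ∎
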